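\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{{\mathbb R}}
\def\F{{\mathbb F}}
\def\E{{\mathbb E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\bL}{\mathbf L}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\title{Meet in the Middle Has the Optimal Exponent for Linear Formulations of
Complementarity Knapsack Problems with Large Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{complementarity knapsack problem} has $m$ groups of $n$ continuous
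variables, one knapsack constraint, and at most one positive variable in each
group. We show that the worst-case number of linear inequalities needed to
describe its convex hull, with auxiliary variables allowed, is
$n^{(1/2+o(1))m}$ as $m$ and $n$ both tend to infinity, at any relative rate.
The upper bound is a meet-in-the-middle formulation. The lower bound
$n^{(1/2-\epsilon)m}$ holds whenever $m$ and $n$ exceed a constant depending
only on $\epsilon$. It therefore applies to groups of large constant size, where
it is exponential in the dimension with a nearly sharp base. As a consequence,
there are 0/1 polytopes with $V$ vertices, dimension $O_\epsilon(\log V)$, and
extension complexity at least $V^{1-\epsilon}$.
\end{abstract}

\section{Introduction}

This paper concerns complete linear descriptions for the \emph{complementarity
knapsack problem} (CKP). Given $M=\{1,\dots,m\}$, a group size $n$, and
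nonnegative data $a_{ij},c_{ij},b$, the problem is
\begin{align}
\max\quad & \sum_{i\in M}\sum_{j=1}^n c_{ij}x_{ij} \tag{CKP}\label{CKP}\\
\text{s.t.}\quad & \sum_{i\in M}\sum_{j=1}^n a_{ij}x_{ij}\le b, \nonumber\\
& x_{ij}\,x_{ij'}=0, \qquad i\in M,\ j\ne j', \nonumber\\
& 0\le x_{ij}\le 1, \qquad i\in M,\ j=1,\dots,n. \nonumber
\end{align}
The convex hull of its feasible set is the \emph{complementarity knapsack
polytope} $PS$.

The polyhedral study of $PS$ began with de Farias et al.~\cite{dFJN,dFKZ}, who
obtained facets by lifting cover inequalities. Del Pia, Linderoth and
Zhu~\cite{DLZ} found three further families of facets, derived from packs. They
separated them in time $2^m$ times a polynomial, although there are $(n+1)^m$
possible supports. These families describe only part of $PS$. We ask how many
inequalities it takes to describe all of it. We allow arbitrary auxiliary
variables, so the quantity of interest is the \emph{extension complexity}
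$\xc(PS)$.

It is known that the answer is exponential. For 0/1 knapsack polytopes with $m$
items, the superpolynomial lower bounds of \cite{PV,AT} were improved to
$2^{\Omega(m/\log m)}$ by G\"o\"os, Jain and Watson~\cite{GJW}, and recently to
$2^{\Omega(m)}$ by Pelleriti and Pokutta~\cite{PP}. These bounds carry over to
CKP, because a 0/1 knapsack polytope is a projection of a face of $PS$ with
$n=2$. They leave the constant in the exponent unspecified. In particular, they
do not say whether a linear program can do much better than the
meet-in-the-middle enumeration of Horowitz and Sahni~\cite{HS}.

Our first contribution is a meet-in-the-middle formulation of $PS$, with
$O(m^2n\log n\cdot(n+1)^{\lfloor m/2\rfloor})$ inequalities. Our second and main
contribution is that its exponent is optimal for large groups.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is $n_0$ such that, for all $m,n\ge n_0$, some
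instance of \eqref{CKP} with integer weights and $b\le n^{(1/2+\epsilon)m}$
satisfies
\[
\xc(PS)\ \ge\ n^{(1/2-\epsilon)m}.
\]
The same bound holds for a face of $PS$ that is a 0/1 polytope with at most
$n^{m/2}$ vertices.
\end{theorem}

Thus the worst-case extension complexity is $n^{(1/2+o(1))m}$ as
$\min\{m,n\}\to\infty$, about the square root of the number of supports. The
face in Theorem~\ref{thm:main} is also a face of the 0/1 multiple-choice
knapsack polytope with the same data, so the lower bound holds for that polytope
too.

The main difficulty is that $n$ may stay constant while $m$ grows. This regime
has a consequence outside knapsack problems. Every polytope with $V$ vertices
has extension complexity at most $V$. Kwan, Sauermann and Zhao~\cite{KSZ} showed
that $V^{1-o(1)}$ can be attained in dimension $V^{o(1)}$. Fixing $n=n_0$ in
Theorem~\ref{thm:main} shows that logarithmic dimension suffices for every fixed
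exponent below one. For 0/1 polytopes this is the least possible dimension, up
to the constant.

\begin{corollary}
For every $\epsilon>0$ there are 0/1 polytopes with an arbitrarily large number
$V$ of vertices, dimension $O_\epsilon(\log V)$, and extension complexity at
least $V^{1-\epsilon}$.
\end{corollary}

Theorem~\ref{thm:main} concerns linear formulations only. The constant $n_0$
comes from a regularity argument and is very large. We do not determine the base
of the exponential for small groups, such as $n=2$.

The proof builds on several earlier ideas. It is a hyperplane separation
argument, as in \cite{Rot}. The slack matrix counts violated parity constraints,
as in \cite{GJW}. Splitting a rectangle into a fixed part and a spread part
comes from \cite{GLMWZ,KMR}. Testing against a kernel truncated at a given
degree is the approach of \cite{PP}. That paper, and work of Kothari and Lin and
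of OpenAI described in its Section~1.5, obtain exponential bounds by smoothing
the factors with noise. Our Lemma~\ref{lem:smooth} is an approximation theorem
in the same spirit, for a different noise, and we prove it in full.

Three ingredients give the sharp exponent. The instances encode a code of rate
$1/2$ that is a product of short generic codes. Rectangles are decomposed
according to the sum of the entropies of their two sides, which avoids the
constant-factor loss of treating each side separately. Finally, the noise moves
along flags of subspaces and never creates a violated constraint.

The paper is organized as follows. Section~\ref{sec:prelim} collects notation
and known results. Section~\ref{sec:upper} gives the formulation.
Section~\ref{sec:inst} constructs the hard instances and reduces
Theorem~\ref{thm:main} to an inequality for rectangles.
Sections~\ref{sec:dec} and~\ref{sec:pos} develop the two tools for this
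inequality, and Section~\ref{sec:rect} proves it. Section~\ref{sec:future} lists
open questions.

\section{Notations and previous work}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $t^+=\max\{t,0\}$, $t^-=\max\{-t,0\}$, and
$\theta(T)=\sum_{i\in T}\theta_i$. The extension complexity $\xc(P)$ is the
least number of inequalities in a linear system whose solution set projects onto
$P$. It does not increase when passing to a face. By Balas~\cite{Bal},
$\xc(\conv\bigcup_iP_i)\le\sum_i(\xc(P_i)+1)$ for polytopes $P_i$.

\begin{lemma}[Yannakakis \cite{Yan}]\label{lem:yan}
Let $f_i$ be affine functions that are nonnegative on a polytope $P$, and let
$x^j\in P$. Then the matrix $(f_i(x^j))$ is a sum of at most $\xc(P)+1$
nonnegative rank-one matrices.
\end{lemma}

\begin{lemma}[Lemma 2 in \cite{DLZ}]\label{lem:vertex}
A vertex of $PS$ has at most one fractional component.
\end{lemma}

We use the orthogonal decomposition of a function $f$ on a finite product
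probability space \cite[Chapter 8]{OD}; $f$ may take values in a Euclidean
space. If $\E_i$ averages over coordinate $i$, then $f=\sum_Tf_T$ with
\[
f_T=\prod_{i\in T}(\mathrm{Id}-\E_i)\prod_{i\notin T}\E_i\,f .
\]
We have $\|f_T\|_r\le2^{|T|}\|f\|_r$ for $r\in\{1,\infty\}$, and
$\sum_T|T|\,\|f_T\|_2^2=\sum_i\E\Var_if$. The \emph{truncation at degree $d$} is
$\sum_{|T|\le d}f_T$, and $f$ has \emph{degree} at most $d$ if it equals this
truncation. Let $\mathcal K=\bigotimes_i\mathcal K_i$, where $\mathcal K_i$ is a
conditional expectation operator of norm at most $\sigma_i$ on mean-zero
functions. Then
\begin{equation}\label{eq:contract}
(\mathcal Kf)_T=\mathcal Kf_T,\qquad
\|\mathcal Kf_T\|_2\le\|f_T\|_2\prod_{i\in T}\sigma_i .
\end{equation}

We also use two classical inequalities. Shearer's inequality \cite{CGFS} says
that if a random index set $J$ contains each index with probability at least
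$\tau$, then the conditional Shannon entropies satisfy
$\E_JH(Z_J\mid D)\ge\tau H(Z\mid D)$. Hoeffding's inequality \cite{Hoe} says
that the density of a fixed set in a uniform sample of size $s$, drawn without
replacement, exceeds its mean by $t$ or more with probability at most
$e^{-2st^2}$. The same bound holds for deviations below the mean.

\section{A meet-in-the-middle formulation}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For $m,n\ge2$, every instance of \eqref{CKP} satisfies
$\xc(PS)=O(m^2n\log n\cdot(n+1)^{\lfloor m/2\rfloor})$.
\end{theorem}

\begin{proof}
Fix a variable $x_{ij}$. A \emph{selection} is a 0/1 vector $o$ on the other
$m-1$ groups with at most one $1$ per group. Let $a(o)$ be its weight. Let $O_1$
be the set of selections with $a(o)\le b-a_{ij}$, and let $O_2$ be the set of
those with $b-a_{ij}<a(o)\le b$. Set the other variables of group $i$ to zero,
and consider the polytopes
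\[
\{o\in\conv O_1,\ 0\le x_{ij}\le1\},\qquad
\{o\in\conv O_2,\ 0\le a_{ij}x_{ij}\le b-a(o)\}.
\]
Their vertices are feasible for \eqref{CKP}. By Lemma~\ref{lem:vertex}, every
vertex of $PS$ lies in one of the $2mn$ polytopes obtained in this way. With
$B=(n+1)^{\lfloor m/2\rfloor}$, it therefore suffices to show that
$\xc(\conv O)=O(B\log B)$ when $O$ is the set of selections with weight in an
interval.

Split the $m-1$ groups into a left and a right half, each with at most $B$
partial selections. Place the right selections, sorted by weight, at the leaves
of a balanced binary tree with arcs directed toward the leaves. The right
selections compatible with a given left selection are consecutive, so they are
the leaves of $O(\log B)$ subtrees. Add arcs from the left selection to the
roots of these subtrees. Join a source to all left selections, and all leaves to
a sink. The source--sink paths correspond to the elements of $O$. Hence the unit
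flow polytope of this acyclic network, which has $O(B\log B)$ arcs, projects
onto $\conv O$.
\end{proof}

\section{The hard instances}\label{sec:inst}

Fix $0<\epsilon\le1/10$, and set
\[
\zeta=\epsilon/5,\qquad\delta=\epsilon/10,\qquad
k=\lceil100/\epsilon^4\rceil,\qquad\beta=\epsilon/(100k).
\]
Let $p\ge(4k)^{1/\epsilon}$ be a fixed prime. The remaining constants are chosen
in the following order, and depend only on $\epsilon$.
\begin{enumerate}
\item $\eta'\in(0,\epsilon\beta/8]$ is small enough for Theorem~\ref{thm:pos},
and $\eta=\beta\eta'/27$.
\item $\eta_0>0$ is small enough for \eqref{eq:dev} and
Section~\ref{sec:dec}.
\item $\Delta$ is a multiple of $2k$, large enough for Lemma~\ref{lem:hyper}.
\end{enumerate}
Finally, $N_0$ and $m$ are arbitrary integers above a threshold that depends
only on $\epsilon$. We put $q_0=p^{N_0}$, $N=\Delta N_0$, and $q=p^N$.

\subsection{The code}

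Let $\cE$ be a list of $m\Delta/(2k)$ tuples $e=(e_1,\dots,e_{2k})\in M^{2k}$. A
\emph{slot} is a pair $(e,j)$ with $j\in[2k]$, and it is \emph{owned} by the
group $e_j$. For $P\subseteq M$, let $|e\cap P|$ be the number of slots of $e$
owned by groups in $P$.

\begin{lemma}\label{lem:hyper}
We can choose $\cE$ so that each group owns $\Delta/(2k)$ slots in each position
$j$ and, for all $P_1,\dots,P_{2k}\subseteq M$,
\begin{equation}\label{eq:mix}
\Big|\Pr_{e\in\cE}[e_j\in P_j\text{ for all }j]-\prod_j\frac{|P_j|}m\Big|
\le\eta_0 .
\end{equation}
\end{lemma}

\begin{proof}
Take $\Delta/(2k)$ independent tuples $(\pi_1,\dots,\pi_{2k})$ of independent
uniform permutations of $M$, and list all $(\pi_1(i),\dots,\pi_{2k}(i))$ with
$i\in M$. For fixed sets $P_j$, the number of tuples in $\prod_jP_j$ has mean
$|\cE|\prod_j(|P_j|/m)$. A transposition in one permutation changes it by at
most $2$. By Azuma's inequality, \eqref{eq:mix} fails with probability at most
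$2\exp(-\eta_0^2\Delta m/(32k^2))$. There are $2^{2km}$ choices of the sets, so
a union bound applies when $\Delta$ is large.
\end{proof}

A binomial variable with $2k$ trials has standard deviation at most
$\sqrt{k/2}$. Hence, for small $\eta_0$,
\begin{equation}\label{eq:dev}
\E_{e\in\cE}\Big|\,|e\cap P|-2k|P|/m\,\Big|\le\sqrt k
\qquad\text{for all }P\subseteq M .
\end{equation}

Next we choose a short code to place on each tuple.

\begin{lemma}\label{lem:local}
There is a $k$-dimensional subspace $C_0\subseteq\F_{q_0}^{2k}$ with the
following property. Let $\lambda\in(\F_p\cup\{\infty\})^{2k}$, and let $\mu$ be
the largest multiplicity of a value in $\lambda$. Then the pairs
$(u,u')\in C_0^2$ with
\begin{equation}\label{eq:slopes}
u_j=0\ \text{ if }\lambda_j=\infty,\qquad
u'_j=\lambda_ju_j\ \text{ otherwise},
\end{equation}
form a space of dimension at most $(\mu-k)^+$. In particular, any $k$ entries
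determine a word of $C_0$.
\end{lemma}

\begin{proof}
Write $u=yG$ and $u'=y'G$ for a $k\times2k$ matrix $G$. Then \eqref{eq:slopes}
is a square system in $(y,y')$, whose determinant is a polynomial of degree at
most $2k$ in the entries of $G$.

If $\mu\le k$, the positions can be paired so that paired positions have
different values of $\lambda$. When the rows of $G$ are the incidence vectors of
the pairs, each $(y_r,y_r')$ lies on two different lines through the origin, and
so is zero. Thus the polynomial is nonzero. Since $q_0>2k(p+1)^{2k}$, the
Schwartz--Zippel lemma gives one matrix $G$ for which all these determinants are
nonzero. This matrix has rank $k$, and we let $C_0$ be its row space.

If $\mu>k$, change $\mu-k$ of the repeated entries of $\lambda$ to distinct
unused values. This changes $\mu-k$ equations and leads to the previous case.
For the last assertion, take $\lambda=\infty$ on $k$ positions, $\lambda=0$ on
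the others, and $u'=0$.
\end{proof}

Identify $\F_{q_0}$ with $\F_p^{N_0}$ by a basis. Let $C=C_0^{\cE}$, with one
entry for each slot. Collecting the $\Delta$ entries owned by each group, we
write a word of $C$ as $u=(u_i)_{i\in M}$ with $u_i\in\F_p^N$. Let $C^\perp$ be
the dual of $C$ for the standard inner product over $\F_p$. Then
$|C|=|C^\perp|=q^{m/2}$.

Since $C_0$ projects onto any $k$ positions, any $k$ entries also determine a
word of its dual. By \eqref{eq:dev}, the number of words of $C$, or of
$C^\perp$, that vanish on the groups in $P$ is therefore
\begin{equation}\label{eq:short}
\prod_{e}q_0^{(k-|e\cap P|)^+}\le q^{(m/2-|P|)^++m/(2\sqrt k)} .
\end{equation}

\subsection{The knapsack constraint}

On each tuple $e$, the code is defined by $kN_0$ linear equations over $\F_p$.
Each equation has the form $r_1+\dots+r_{2k}\equiv0\pmod p$, where
$r_j\in\{0,\dots,p-1\}$ depends on the entry in slot $(e,j)$. It holds if and
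only if
\begin{equation}\label{eq:carry}
r_1+\dots+r_{2k}+pr_0=p(2k-1)
\end{equation}
for a (unique) \emph{carry} $r_0\in\{0,\dots,2k-1\}$. Assign $N_0$ of the
carries of $e$ to the owner of each of its first $k$ slots.

The variables of group $i$ correspond to the possible values of $u_i$ and of its
$N/2$ carries. There are $q(2k)^{N/2}\le q^{1+\epsilon/2}$ of them. Add up the
$mN/2$ equations \eqref{eq:carry} with multipliers $1,4kp,(4kp)^2,\dots$. Let
$b$ be the resulting right-hand side, and let $a_{ij}$ be the contribution to
the left-hand side of choice $j$ in group $i$. Then
$b<(4kp)^{mN/2}\le q^{(1+\epsilon)m/2}$.

The inequalities $\sum_jx_{ij}\le1$ are valid for $PS$. Let $P_C$ be the face on
which all of them and the knapsack constraint are tight. Its vertices are the
feasible points that set exactly one variable of each group to $1$ and have
weight $b$. The left-hand side of \eqref{eq:carry} is always less than $4kp$, so
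such a point satisfies every equation \eqref{eq:carry}. Thus the vertices of
$P_C$ are in bijection with the words of $C$.

\subsection{The slack matrix}

Let $v\in C^\perp$, and let $\xi\in\F_p^m$ satisfy $\sum_i\xi_i=1$. For
$u\in C$, define
\[
z_i=\xi_i+\langle u_i,v_i\rangle\in\F_p,\qquad
\Gamma\big((\xi,v),u\big)=|\{i:z_i\ne0\}|-1 .
\]
Since $\sum_iz_i=1$, we have $0\le\Gamma\le m$. Each $z_i$ depends only on the
choice made in group $i$, so each row of $\Gamma$ is an affine function of the
vertices of $P_C$. Hence Lemma~\ref{lem:yan} applies to $\Gamma$.

Let $\kappa=(p^{N+2}-1)/(p^{N+1}-1)$ and $\nu=\kappa/p-1$. Then
$p\le\kappa\le2p$ and $0<\nu\le1/q$. We test $\Gamma$ against the matrix $W$
given by
\[
w_i=\kappa\,\mathbf 1[z_i=0]-1,\qquad w_T=\prod_{i\in T}w_i,\qquad
W=\sum_{|T|\le m/2}w_T .
\]
Note that $|W|\le\kappa^m$. The next theorem is proved in
Section~\ref{sec:rect}.

\begin{theorem}\label{thm:rect}
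Fix $\xi$. If $X\subseteq C$ and $Y\subseteq C^\perp$ satisfy
$|X||Y|\ge q^{(1/2+2\epsilon)m}$, then the average of $W$ over $X\times Y$ is at
least $-1/(4m)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\xi,v,u$ independently and uniformly. Any $m-1$ of the $z_i$ are
independent and uniform, and $\E w_i=\nu>0$. Hence $\E W\ge1$. Let
$d=\lfloor m/2\rfloor$. For each $i$,
\[
W=(1+w_i)\sum_{T\not\ni i,\ |T|<d}w_T+\sum_{T\not\ni i,\ |T|=d}w_T .
\]
The first term vanishes when $z_i\ne0$, so
$\E[W\mathbf 1[z_i\ne0]]\le2^m\nu^d$. It follows that
$\E[W\Gamma]\le m2^m\nu^d-1\le-1/2$. With $W'=W+1/(4m)$, we get
$\E[W'\Gamma]\le-1/4$.

Now let $R$ be a product of a set of rows and a set of columns. For each fixed
$\xi$, either Theorem~\ref{thm:rect} applies to $R$, or $R$ has probability less
than $q^{-(1/2-2\epsilon)m}$. Thus
$\E[W'\mathbf 1_R]\ge-\kappa^mq^{-(1/2-2\epsilon)m}$. A nonnegative rank-one
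matrix with entries at most $m$ is $m$ times a convex combination of such
indicators, as one sees from the level sets of its two factors. By
Lemma~\ref{lem:yan},
\[
\xc(P_C)+1\ge\frac{q^{(1/2-2\epsilon)m}}{4m\kappa^m},
\qquad\text{and so}\qquad\xc(P_C)\ge q^{(1/2-3\epsilon)m}.
\]

Given a large $n$, choose the largest $N_0$ with $q^{1+\epsilon/2}\le n$. Then
$n\le q^{1+\epsilon}$. Fill the groups up to size $n$ with extra variables, so
that $P_C$ is a face on which these variables vanish. We obtain
$\xc(PS)\ge\xc(P_C)\ge n^{(1/2-4\epsilon)m}$, together with the stated bounds on
$b$ and on the number of vertices. Replacing $\epsilon$ by $\epsilon/4$
completes the proof.
\end{proof}

\section{Decomposition of large rectangles}\label{sec:dec}

For a set $X$ of words and $T\subseteq M$, let $\pi_X(T)$ be the largest
probability of a value of $u_T$ when $u$ is uniform in $X$. Let
$K=(1/2+\zeta)m$.

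\begin{theorem}\label{thm:dec}
Let $X\subseteq C$ and $Y\subseteq C^\perp$ satisfy
$|X||Y|\ge q^{(1/2+2\epsilon)m}$. All but a fraction $2q^{-\eta m}$ of
$X\times Y$ can be partitioned into rectangles $X'\times Y'$ of the following
kind. There is a set $I\subseteq M$ with $|I|<(1/2-\zeta)m$ such that $u_I$ is
constant on $X'$, $v_I$ is constant on $Y'$, and:
\begin{enumerate}
\item[(a)] For all $T\subseteq M\setminus I$ with $|T|+|I|\le K$,
\[
\pi_{X'}(T)\,\pi_{Y'}(T)\le q^{\eta'm-(1+\epsilon/2)|T|}.
\]
\item[(b)] There are $\theta_i\in[\delta,1-\delta]$, for $i\notin I$, such that
for all $T\subseteq M\setminus I$ with $|T|\le\beta m$,
\[
\pi_{X'}(T)\le q^{\eta'm-(1+\delta)|T|+\theta(T)},\qquad
\pi_{Y'}(T)\le q^{\eta'm-\delta|T|-\theta(T)} .
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof attaches to each word a list of local entropies, which bound the
probabilities of all its projections at once. A regularity argument then
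compares an arbitrary set $T$ with a random set, to which Shearer's inequality
applies.

\begin{proof}
In this proof, \emph{bounded} means bounded in terms of $k$ and $\eta$ only.

\step{Step 1: Labels.}
Order the list $\cE$. Let $S\subset S'\subseteq M$, $e\in\cE$, and
$J\subseteq[2k]$. Let $Z$ consist of the entries of $u$ in those slots $(e,j)$,
$j\in J$, that are owned by $S'\setminus S$, and let $\ell$ be their number. Let
$D$ consist of $u_S$ and of the entries owned by $S'$ in the tuples before $e$.
The \emph{label} $\phi_{S,S'}(e,J)$ of a word $u\in X$ is
\[
\min\{\ell,\,-\log_{q_0}\Pr[Z\mid D]\},
\]
rounded down to a multiple of $\eta$. The probability refers to the uniform
distribution on the original set $X$, and is evaluated at the word $u$.

A \emph{chain} $\cS$ is a sequence $S_0\subsetneq\dots\subsetneq S_r=M$. Put
\[
g_\cS(e,J)=\sum_{t=1}^r\phi_{S_{t-1},S_t}(e,J)\in[0,|J|],\qquad
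\psi_\cS(T)=\frac1\Delta\sum_eg_\cS(e,\{j:e_j\in T\}).
\]
Adding one group to $T$ changes $\psi_\cS(T)$ by at most $2k$.

Suppose that all labels belonging to $\cS$ are constant on $X_1\subseteq X$.
Then, for $u$ uniform in $X$ and every value $y$,
\begin{equation}\label{eq:cert}
\Pr[u\in X_1,\ u_T=y\mid u_{S_0}]\le q^{-\psi_\cS(T)} .
\end{equation}
To see this, reveal the layers $S_t\setminus S_{t-1}$ in order, each one tuple
by tuple. Given the past, the probability that the new entries agree with $y$
and can still be extended to a word of $X_1$ is at most $q_0^{-\phi}$, where
$\phi$ is the corresponding label. Multiplying gives \eqref{eq:cert}.

Also, if $H$ is the entropy in base $q_0$ for the uniform distribution on $X_1$,
then
\begin{equation}\label{eq:gibbs}
\phi_{S,S'}(e,J)\ge H(Z\mid D)-2\eta ,
\end{equation}
and there is no loss when $\ell=0$. Indeed, the numbers
$\max\{\Pr[Z\mid D],q_0^{-\ell}\}$ sum to at most $2$ over the values of $Z$. So
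\eqref{eq:gibbs} follows from Gibbs' inequality and $\log_{q_0}2\le\eta$.

We define labels for $Y$ in the same way, and use superscripts $X$ and $Y$ to
distinguish the sides.

\step{Step 2: Refinement.}
Let $R_1=\lceil(2k/\eta)^2\rceil$ and $R=R_1\lceil1/\eta\rceil$. We split
$X\times Y$ in $R$ rounds. After $s$ rounds each rectangle has a partition
$\cA_s$ of $M$ into \emph{atoms}, starting from $\cA_0=\{M\}$. In the next
round, we split each side according to all its labels $\phi_{S,S'}$ with $S,S'$
unions of atoms of $\cA_s$. For each resulting rectangle we then choose a
refinement $\cA_{s+1}$ of $\cA_s$, with a bounded number of atoms, as follows.

For $T\subseteq M$, let $\tau^s_i$ be the density of $T$ in the atom of $\cA_s$
containing $i$. Let $T^s$ be the random set that contains each $i$ independently
with probability $\tau_i^s$. We require that, on both sides, for every $T$ and
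every chain $\cS$ of unions of atoms of $\cA_s$,
\begin{equation}\label{eq:reg}
|\psi_\cS(T)-\E\psi_\cS(T^{s+1})|\le\eta m .
\end{equation}

This follows from the argument of Frieze and Kannan~\cite{FK}. A partition of
$M$ divides $\cE$ into cells, according to the atoms of $e_1,\dots,e_{2k}$. For
each of the boundedly many functions $g=g_\cS(\cdot,J)$, let $\bar g$ be its
average on cells. Suppose that some $g$ and some sets $P_j$ satisfy
\[
\Big|\E_e\Big[(g-\bar g)(e)\prod_j\mathbf 1[e_j\in P_j]\Big]\Big|>4^{-k}\eta .
\]
Then refine the partition by the sets $P_j$. This increases $\E_e\bar g^2$,
which is at most $4k^2$, by at least $16^{-k}\eta^2$, and decreases none of the
other such quantities. So the process stops after boundedly many steps.

Now $\psi_\cS(T)/m=\frac1{2k}\sum_J\E_e[g_\cS(e,J)\prod_j\mathbf 1[e_j\in
P_j]]$, where $P_j=T$ for $j\in J$ and $P_j=M\setminus T$ otherwise. Replace
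each $g$ by $\bar g$, and apply \eqref{eq:mix} in each cell. If $\eta_0$ is
small, this shows that $\psi_\cS(T)/m$ is within $\eta/3$ of a fixed polynomial,
with bounded coefficients, in the numbers $|T\cap A|/m$ for $A\in\cA_{s+1}$.
Replacing $T$ by $T^{s+1}$ changes each of these numbers by at most $m^{-1/2}$
in expectation. This proves \eqref{eq:reg}.

Call the final rectangles \emph{pieces}. Each round uses a bounded number of
bits per tuple, so there are $2^{O(m\Delta)}$ pieces with a bounded constant.
For large $N_0$ this is at most $q^{\eta m}$. Discard the pieces of relative
size less than $q^{-2\eta m}$. They make up a fraction at most $q^{-\eta m}$ of
$X\times Y$.

\step{Step 3: The set $I$.}
Fix a remaining piece $X_1\times Y_1$. For $(u,v)$ uniform in it, and with
entropies in base $q$, let
\[
G(S)=H(u_S)+H(v_S),\qquad\Phi(S)=G(S)-(1+\epsilon)\min\{|S|,K\}.
\]
The minimum of $\Phi$ over unions of atoms of $\cA_s$ is nonincreasing in $s$
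and lies in $[-m,0]$. So for some $s_0\le R-R_1$ it drops by at most $\eta m$
between $s_0$ and $s_0+R_1$. Let $I$ be a minimizer for $\cA_{s_0}$.

If $|S|\ge(1/2-\zeta)m$, then \eqref{eq:short} gives
\[
G(S)\ge G(M)-3\zeta m\ge(1/2+2\epsilon-2\eta-3\zeta)m>(1+\epsilon)K,
\]
and so $\Phi(S)>0=\Phi(\emptyset)$. Hence $|I|<(1/2-\zeta)m$. Moreover, every
union $S$ of atoms of $\cA_{s_0+R_1}$ satisfies
\begin{equation}\label{eq:min}
G(S)-G(I)\ge(1+\epsilon)\big(\min\{|S|,K\}-|I|\big)-\eta m .
\end{equation}

Split the piece according to the values of $u_I$ and $v_I$. Discard the parts
with
\[
\Pr[u\in X_1\mid u_I]\cdot\Pr[v\in Y_1\mid v_I]<q^{-2\eta m},
\]
where the probabilities refer to $X$ and $Y$. Over all pieces, this discards a
further fraction at most $q^{-\eta m}$. The remaining parts are the rectangles
$X'\times Y'$.

Call a chain \emph{admissible} if it starts at $I$ and consists of unions of
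atoms of $\cA_{R-1}$. By \eqref{eq:cert}, every admissible chain satisfies
\begin{equation}\label{eq:pi}
\pi_{X'}(T)\le q^{2\eta m-\psi^X_\cS(T)},\qquad
\pi_{Y'}(T)\le q^{2\eta m-\psi^Y_\cS(T)} .
\end{equation}

\step{Step 4: Proof of (a).}
Let $T\subseteq M\setminus I$ with $|T|+|I|\le K$. We show that some admissible
chain satisfies
\begin{equation}\label{eq:claim}
\psi^X_\cS(T)+\psi^Y_\cS(T)\ge(1+\epsilon/2)|T|-9\eta m .
\end{equation}
Together with \eqref{eq:pi}, this gives (a).

The vectors $\tau^{s+1}-\tau^s$ are orthogonal, and their squared Euclidean
norms sum to at most $m$. Hence some $s\in[s_0,s_0+R_1)$ has
$\sum_i|\tau_i^{s+1}-\tau_i^s|\le m/\sqrt{R_1}\le\eta m/(2k)$. By
\eqref{eq:reg}, for every chain of unions of atoms of $\cA_s$ and on each side,
\begin{equation}\label{eq:rand}
\psi_\cS(T)\ge\E\psi_\cS(T^s)-2\eta m .
\end{equation}

Write $\tau=\tau^s$, which vanishes on $I$. If $|I|+|\supp\tau|\le K$, let
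$y_0=0$. Otherwise choose $y_0\in(0,1]$ with
$|I|+\sum_i\min\{1,\tau_i/y_0\}=K$. For $y\in[y_0,1]$, let
$S(y)=I\cup\{i:\tau_i>y\}$. In both cases $|S(y)|\le K$ and
\begin{equation}\label{eq:size}
|T|=\int_{y_0}^1\big(|S(y)|-|I|\big)\,dy+y_0(K-|I|).
\end{equation}
Let $\cS$ consist of the distinct sets $S(y)$ followed by $M$. In
$\E\psi_\cS(T^s)$, replace each label by the entropy in \eqref{eq:gibbs}. Each
tuple meets at most $2k$ layers, so this costs at most $2\eta m$ per side. We
bound the layers separately.

On a layer $S'\setminus S$ other than the last, $\tau$ has a constant value $y$.
Apply Shearer's inequality on each tuple and sum by the chain rule. The two
sides together contribute at least $y\,(G(S')-G(S))$.

For the last layer, let $S=S(y_0)$. Its contribution is nonnegative, so assume
$y_0>0$. Let $P$ contain $S$, and each other $i$ independently with probability
$\tau_i/y_0$. Then $\E|P|=K$, and $T^s\setminus S$ can be generated by keeping
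each element of $P\setminus S$ with probability $y_0$. Given $P$, Shearer's
inequality bounds the term of $e$ from below by $y_0$ times the conditional
entropy of its entries owned by $P$. In base $q_0$, that entropy is at least the
conditional entropy of all entries of $e$, minus $(k-|e\cap P|)^+$. Now use
\eqref{eq:short} and $\E(m/2-|P|)^+\le\sqrt m/2\le m/(2\sqrt k)$. The two sides
together contribute at least $y_0(G(M)-G(S))-2y_0m/\sqrt k$.

Adding up the layers and using \eqref{eq:rand}, the left-hand side of
\eqref{eq:claim} is at least
\[
\int_{y_0}^1\big(G(S(y))-G(I)\big)\,dy+y_0\big(G(M)-G(I)\big)
-\frac{2y_0m}{\sqrt k}-8\eta m .
\]
By \eqref{eq:min} and \eqref{eq:size}, this is at least
$(1+\epsilon)|T|-2y_0m/\sqrt k-9\eta m$. Finally, \eqref{eq:size} gives
$|T|\ge2\zeta my_0$, so
$2y_0m/\sqrt k\le|T|/(\zeta\sqrt k)\le\epsilon|T|/2$. This proves
\eqref{eq:claim}.

\step{Step 5: Proof of (b).}
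On each side, define a vector $\rho_\cS\in[0,1]^{M\setminus I}$ by
\[
\rho_{\cS,i}=\frac1\Delta\sum_{(e,j):\,e_j=i}g_\cS(e,\{j\}).
\]
Tuples with $|e\cap T|\le1$ contribute equally to $\psi_\cS(T)$ and
$\rho_\cS(T)$. By \eqref{eq:mix}, for $|T|\le\beta m$,
\begin{equation}\label{eq:lin}
|\psi_\cS(T)-\rho_\cS(T)|\le\frac1\Delta\sum_e|e\cap T|(|e\cap T|-1)
\le2k\beta|T|+2k\eta_0m\le\frac{\epsilon|T|}{50}+\eta m .
\end{equation}
Let $f_\cS(y)=\sum_iy_i(\rho^X_{\cS,i}+\rho^Y_{\cS,i}-1-\epsilon/3)$. By
\eqref{eq:claim} and \eqref{eq:lin}, we have
$\max_\cS f_\cS(\mathbf 1_T)\ge-11\eta m$ whenever $|T|\le\beta m$, where the
maximum is over the boundedly many admissible chains.

Given $y\in[0,\beta/2]^{M\setminus I}$, round it independently to a set $T$. For
large $m$, with positive probability $|T|\le\beta m$ and every $f_\cS$ changes
by at most $\eta m$. Hence $\max_\cS f_\cS(y)\ge-12\eta m$ for all such $y$. By
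the minimax theorem, some convex combination $(\rho^X,\rho^Y)$ of the pairs
$(\rho^X_\cS,\rho^Y_\cS)$ satisfies
\[
\sum_i\big(1+\epsilon/3-\rho^X_i-\rho^Y_i\big)^+\le24\eta m/\beta .
\]
Increase the entries within $[0,1]$, by at most this total amount, until
$\rho_i^X+\rho_i^Y\ge1+\epsilon/3$ for all $i$. Averaging the exponents in
\eqref{eq:pi} and using \eqref{eq:lin}, we get for $|T|\le\beta m$
\[
\pi_{X'}(T)\le q^{\eta'm+\epsilon|T|/50-\rho^X(T)},\qquad
\pi_{Y'}(T)\le q^{\eta'm+\epsilon|T|/50-\rho^Y(T)} .
\]
Now (b) holds with $\theta_i=1-\rho^X_i+\epsilon/6$.
\end{proof}

\section{Positivity of the low-degree terms}\label{sec:pos}

Since $q$ may be constant, the terms $w_T$ with small $T$ are not negligible on
the rectangles of Theorem~\ref{thm:dec}. In this section we show that their sum
is almost nonnegative.

\subsection{Flags}

A \emph{flag} in $\F_p^r$ is a sequence of subspaces
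$L^0\subset L^1\subset\dots\subset L^r$ with $\dim L^j=j$. A uniformly random
flag is a Markov chain. The following eigenvalue bound is classical, and we
include the short proof.

\begin{lemma}\label{lem:flag}
For a uniform flag and $j\le j'$, the conditional expectation operators between
$L^j$ and $L^{j'}$ have norm at most $p^{-(j'-j)/2}$ on mean-zero functions. The
same holds conditionally on $L^i$, for any $i\le j$.
\end{lemma}

\begin{proof}
Let $\langle t\rangle=(p^t-1)/(p-1)$. Let $U_j$ be the inclusion matrix of
$j$-spaces against $(j+1)$-spaces. Counting common subspaces and superspaces
gives
\[
U_jU_j^\top-U_{j-1}^\top U_{j-1}
=(\langle r-j\rangle-\langle j\rangle)\,\mathrm{Id}.
\]
By induction, the squared norm of $U_j$ on mean-zero functions is at most
$p\langle j\rangle\langle r-j-1\rangle$. Dividing by the product
$\langle j+1\rangle\langle r-j\rangle$ of the row and column sums gives at most
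$1/p$. The general case follows by composition. For the conditional statement,
pass to the quotient by $L^i$.
\end{proof}

\subsection{An approximation lemma}

Take $m$ independent uniform flags and dimensions $d_1,\dots,d_m$. Let $\bL^t$
be the tuple of their members of dimensions $d_i+t$, assuming these exist.

\begin{lemma}\label{lem:smooth}
Let $\alpha=\beta/15$ and $c=\alpha^3/10$, and let $m$ and $h$ be large in terms
of $\beta$. Let $\varphi$ be a function of $\bL^{2h}$ with values in $[0,1]$,
and let $F=\E[\varphi\mid\bL^0]$. Then there are nonnegative functions $Q$ and
$Q'$ of $\bL^0$, with $Q'$ of degree at most $\beta m$, such that
\[
0\le F-Q\le e^{-cm}F+p^{-chm},\qquad\|Q-Q'\|_2\le p^{-chm}.
\]
\end{lemma}

The proof starts from the square root of $F$, and alternately truncates it and
rescales it. Each round squares the relative error.

\begin{proof}
Let $\sigma=p^{-h/2}$. A \emph{point} is a tuple $L$ of subspaces in which each
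$L_i$ is \emph{low}, of dimension $d_i$, or \emph{high}, of dimension $d_i+h$.
Extend $F$ to all points by $F(L)=\E[\varphi\mid L]$. To \emph{raise} a set $S$
of low coordinates is to replace each of them by an independent uniform
superspace $\omega_i$ of dimension $d_i+h$. Raising preserves $F$ in
expectation.

Let $j^*=\lfloor\log_2(\alpha^3m/12)\rfloor$, $m_0=\lceil\alpha m\rceil$, and
$t_0=\alpha$. For $0\le j\le j^*$, put
\[
\alpha_j=\alpha(4/5)^{j^*-j},\quad s_j=\lceil\alpha_jm\rceil,\quad
m_{j+1}=m_j+s_j,\quad t_{j+1}=t_j+\alpha_j .
\]
Then $m_{j^*+1}\le7\alpha m$ and $t_{j^*+1}\le6\alpha$. Put
$s_{j^*+1}=m-m_{j^*+1}$ and $m_{j^*+2}=m$. The sequence $s_j$ is nondecreasing.
Also let
\[
\delta_j=2^{-1-2^j},\qquad\rho_0=\sigma^{\alpha^2m/64},\qquad
\rho_{j+1}=\rho_j/(1-\delta_j^2).
\]
Then $\delta_{j+1}=2\delta_j^2$ and $\rho_j\le2\rho_0$.

\step{Construction.}
We define vector-valued functions $V_j$ on the points with $m_j$ low
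coordinates, with $|V_j|^2\le F$. Start with $V_0=\sqrt F$. Let $L$ have
$m_{j+1}$ low coordinates, and let $S$ be a uniform $s_j$-subset of them. Write
$V_j^{L,S}(\omega)$ for the value of $V_j$ after raising $S$ to $\omega$. Let
$\Pi_jV_j^{L,S}$ be the truncation of this function of $\omega$ at degree
$t_js_j$. Define the vector
\[
\widetilde V_{j+1}(L)=
\Big(\sqrt{\Pr[S,\omega\mid L]}\ \Pi_jV_j^{L,S}(\omega)\Big)_{S,\omega},
\]
with zero entries for pairs $(S,\omega)$ that cannot occur. Its squared length
is $\E_S\|\Pi_jV_j^{L,S}\|_2^2\le F(L)$. Let
$V_{j+1}(L)=\lambda(L)\widetilde V_{j+1}(L)$, where $\lambda(L)$ is the largest
number in $[1,(1-\delta_j^2)^{-1/2}]$ that keeps $|V_{j+1}(L)|^2\le F(L)$.

We prove by induction that
\begin{equation}\label{eq:ind}
|\widetilde V_{j+1}|^2\ge(1-\delta_j^2)F-\rho_j
\qquad\text{for }0\le j\le j^*+1 .
\end{equation}

\step{Base case.}
Write $\Ent f=\E f\ln f-\E f\ln\E f$. Let $\mathcal K$ be a conditional
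expectation of norm at most $\sigma$ on mean-zero functions, and let $f\ge0$.
Then
\begin{equation}\label{eq:var}
\Var\sqrt{\mathcal Kf}\le\sqrt\sigma\,\E f+\frac{2(\Ent f+\E f)}{\ln(1/\sigma)} .
\end{equation}
Indeed, assume $\E f=1$ and split $f=f_1+f_2$ with
$f_1=f\mathbf 1[f\le1/\sigma]$. Then $\|f_1\|_2\le\sigma^{-1/2}$ and
$\E f_2\le(\Ent f+1)/\ln(1/\sigma)$. Moreover,
$\Var\sqrt{\mathcal Kf}\le\E|\mathcal Kf-1|\le\sigma\|f_1\|_2+2\E f_2$.

Fix $L$ with $m_1$ low coordinates, and write $F=F(L)$. Reveal the subspaces of
dimension $d_i+2h$ above these coordinates, in random order. Let $\iota_s$ be
the expected value of $\Ent$, taken over the $s$-th revealed subspace, of the
conditional expectation of $\varphi$ given the first $s$. Since $\Ent$ is
convex, $\iota_s$ is nondecreasing in $s$. The sum of all $\iota_s$ telescopes,
and is at most $F\ln(1/F)$ because $\varphi\le1$. Hence
\[
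\iota_{s_0}\le\frac{F\ln(1/F)}{\alpha m}
\le\frac{F\ln(1/\rho_0)+\rho_0}{\alpha m}.
\]

By Markov's inequality, the expected squared norm removed by $\Pi_0$ is at most
$1/\alpha$ times the average of $\E\Var_iV_0^{L,S}$ over $S$ and $i\in S$. Fix
the other raised coordinates. Apply \eqref{eq:var}, where $f$ is the conditional
expectation of $\varphi$ given these coordinates and the subspace of dimension
$d_i+2h$. This is allowed by Lemma~\ref{lem:flag}, conditionally on $L_i$. By
convexity, the average of $\Ent f$ is at most $\iota_{s_0}$. So the removed
amount is at most
\[
\frac1\alpha\Big(\sqrt\sigma+\frac2{\ln(1/\sigma)}\Big)F+\frac F{32}
+\frac{2\rho_0}{\alpha^2m\ln(1/\sigma)}\le\frac F{16}+\rho_0 .
\]
This is \eqref{eq:ind} for $j=0$.

\step{Inductive step.}
Assume \eqref{eq:ind} for some $j\le j^*$. By the choice of $\lamb\
da$, we have $|V_{j+1}|^2\ge F-\rho_{j+1}$ and
$|V_{j+1}-\widetilde V_{j+1}|\le\delta_j^2\sqrt F$.

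Fix $L$ with $m_{j+2}$ low coordinates, and let $S'$ be a uniform
$s_{j+1}$-subset of them. The weights in the definition of
$\widetilde V_{j+1}$ depend only on the coordinates that remain low. Therefore
\[
\E_{S'}\big\|(\mathrm{Id}-\Pi_{j+1})\widetilde V_{j+1}^{L,S'}\big\|_2^2
=\E_{S,S'}\sum_T\big\|(V_j^{L,S\cup S'})_T\big\|_2^2 ,
\]
where the sum is over $T\subseteq S\cup S'$ with $|T\cap S|\le t_js_j$ and
$|T\cap S'|>t_{j+1}s_{j+1}$.

The function $V_j^{L,S\cup S'}$ depends only on the union $S\cup S'$, and given
the union, its split into $S$ and $S'$ is uniform. For a fixed $T$, the two
conditions require the density of $T$ to deviate by at least $\alpha_j/2$ from
its mean. The deviation is in $S$ or in $S'$, according to the density of $T$ in
the union. By Hoeffding's inequality, this has probability at most
\[
e^{-s_j\alpha_j^2/2}\le e^{-\alpha^3m\,2^{j-j^*}/2}\le e^{-6\cdot2^j}
\le\delta_j^4 .
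\]
Here we used $(4/5)^3\ge1/2$. By the triangle inequality,
\[
\E_{S'}\big\|(\mathrm{Id}-\Pi_{j+1})V_{j+1}^{L,S'}\big\|_2^2
\le(2\delta_j^2)^2F(L)=\delta_{j+1}^2F(L).
\]
Together with $|V_{j+1}|^2\ge F-\rho_{j+1}$, this gives \eqref{eq:ind} for
$j+1$.

\step{Conclusion.}
Let $Q=|\widetilde V_{j^*+2}|^2$, which is defined on the points with all
coordinates low. We have $\delta_{j^*+1}^2\le2^{-\alpha^3m/6}\le e^{-cm}$ and
$2\rho_0\le p^{-chm}$. So \eqref{eq:ind} gives the first assertion. Also,
\[
Q(L)=\E_S\sum_{T\subseteq S,\ |T|\le t_{j^*+1}|S|}
\E_{\omega_T}\big|(V_{j^*+1}^{L,S})_T(\omega_T)\big|^2 .
\]
Fix $S$, $T$, $\omega_T$, and the $L_i$ with $i\notin S\setminus T$. There are
at most $13\alpha m$ such $i$. As a function of $L_{S\setminus T}$, the vector
$(V_{j^*+1}^{L,S})_T(\omega_T)$ is the conditional expectation of a function of
$\omega_{S\setminus T}$ bounded by $2^m$. Truncate it at degree $\alpha m$. By
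\eqref{eq:contract} and Lemma~\ref{lem:flag}, this changes it by at most
$2^m\sigma^{\alpha m}$ in $L^2$. The truncation is bounded by $6^m$.

Let $Q'$ be the result of making these replacements in the formula for $Q$. Then
$Q'\ge0$, its degree is at most $13\alpha m+2\alpha m=\beta m$, and
$\|Q-Q'\|_2\le2\cdot24^m\sigma^{\alpha m}\le p^{-chm}$.
\end{proof}

Repeating the lemma makes the relative error as small as we need. Let
$\gamma=(80p^2)^{-m}$, and fix an integer $J$ with $e^{-cJ/2}\le1/(80p^2)$.

\begin{lemma}\label{lem:iter}
Consider between $m/2$ and $m$ independent uniform flags. Let $\varphi$ be a
function of $\bL^{2Jh}$ with values in $[0,1]$, and let
$F=\E[\varphi\mid\bL^0]$. For $h$ and $m$ large, there are nonnegative functions
$Q'$ and $E$ of $\bL^0$, with $Q'$ of degree at most $\beta m$, such that
\[
|F-Q'|\le\gamma F+E,\qquad\|E\|_2\le2Jp^{-chm/2}.
\]
\end{lemma}

\begin{proof}
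Put $\varphi_J=\varphi$. For $j=J,\dots,1$, apply Lemma~\ref{lem:smooth} to
$\varphi_j$ with $\bL^{2(j-1)h}$ in place of $\bL^0$. This gives $Q_j$ and
$Q'_j$, and we let
$\varphi_{j-1}=\E[\varphi_j\mid\bL^{2(j-1)h}]-Q_j$, which has values in $[0,1]$.
Then $F=\varphi_0+\sum_j\E[Q_j\mid\bL^0]$ and
$0\le\varphi_0\le\gamma F+Jp^{-chm/2}$. Take $Q'=\sum_j\E[Q'_j\mid\bL^0]$.
Conditional expectation preserves nonnegativity, and does not increase degrees
or $L^2$ norms.
\end{proof}

\subsection{The low-degree sum}

\begin{theorem}\label{thm:pos}
There is $\eta'>0$, depending only on $\epsilon$, such that the following holds
for all large $N$ and $m$. Let $|I|\le m/2$, and let $X'$ and $Y'$ satisfy
property (b) of Theorem~\ref{thm:dec}. Then, for every $\xi$,
\[
Z:=\sum_{T\subseteq M\setminus I,\ |T|\le\beta m}\E_{X'\times Y'}[w_T]
\ \ge\ -(4p)^{-m}.
\]
\end{theorem}

\begin{proof}
For each $i\notin I$, work in $\F_p^{N+2}$. Associate with $u_i$ the line
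spanned by $(1,0,u_i)$, and with $v_i$ the hyperplane orthogonal to
$(\xi_i,1,v_i)$. The line lies in the hyperplane exactly when $z_i=0$. In a
uniform flag, the joint density of $(L^1,L^{N+1})$ with respect to the product
of its marginals is $\kappa\mathbf 1[L^1\subset L^{N+1}]$. This is $1+w_i$.

Let $f$ be the density of the tuple of lines given by a uniform $u\in X'$, with
respect to the uniform distribution on tuples of lines. Define $f'$ in the same
way for the hyperplanes. Let $A_0$ and $B_0$ be their truncations at degree
$\beta m$. Each $w_i$ has mean zero in either argument. Hence $Z=\E[A_0B_0]$,
where the expectation is over independent uniform flags, one for each
$i\notin I$. Moreover $\|A_0\|_1,\|B_0\|_1\le3^m$, so
\begin{equation}\label{eq:cross}
\E|A_0B_0|\le(9\kappa)^m .
\end{equation}

Let $\ell_i=\lceil\theta_iN\rceil$ and $g=\lfloor\delta N/2\rfloor$. Let
$\bL^-$, $\bL$ and $\bL^+$ be the tuples of members of dimensions $\ell_i-g$,
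$\ell_i$ and $\ell_i+g$. Define
\begin{align*}
A&=\E[A_0\mid\bL^-], & \widetilde A&=\E[A+\gamma|A|\mid\bL],\\
B&=\E[B_0\mid\bL^+], & \widetilde B&=\E[B+\gamma|B|\mid\bL].
\end{align*}
By the Markov property, $Z=\E\big[\E[A\mid\bL]\,\E[B\mid\bL]\big]$. So
\eqref{eq:cross} gives
\begin{equation}\label{eq:Z}
Z\ge\E[\widetilde A\widetilde B]-3\gamma(9\kappa)^m
\ge\E[\widetilde A\widetilde B]-\tfrac12(4p)^{-m}.
\end{equation}

We first bound the norms of $A$. There are at most $p^2q$ lines, so the marginal
of $f$ on $T$ is at most $(p^2q)^{|T|}\pi_{X'}(T)$. This also bounds
$\|f_T\|_2^2$. By (b), \eqref{eq:contract} and Lemma~\ref{lem:flag}, for
$|T|\le\beta m$,
\[
\|A_T\|_2^2\le q^{\eta'm}\prod_{i\in T}p^2q^{\theta_i-\delta}\,
p^{-(\ell_i-g-1)}\le q^{\eta'm}(p^3q^{-\delta/2})^{|T|}.
\]
Also $\|A_T\|_\infty\le(2p^2q)^{|T|}$. Hence
$\E|A_T|^{2+\delta/4}\le q^{\eta'm}$ when $N$ is large. So $A$ and
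$\widetilde A$ have $L^{2+\delta/4}$ norm at most $\Lambda=2^{m+1}q^{\eta'm}$.

Next we show that the negative part of $\widetilde A$ is small. The function $A$
is the truncation at degree $\beta m$ of the nonnegative function
$\E[f\mid\bL^-]$. Therefore $\E[AQ']\ge0$ for every nonnegative function $Q'$ of
$\bL^-$ of degree at most $\beta m$.

Let $F=\Pr[\widetilde A<0\mid\bL^-]$. Apply Lemma~\ref{lem:iter} with
$\bL^0=\bL^-$ and $h=\lfloor g/(2J)\rfloor$, taking for $\varphi$ the
conditional probability of $\widetilde A<0$ given $\bL^{2Jh}$. With
$c'=c\delta/(11J)$, we have $\|E\|_2\le q^{-c'm}$. Thus
\[
-\|\widetilde A^-\|_1=\E[(A+\gamma|A|)F]\ge\E[AQ']-\E[|A|E]
\ge-\Lambda q^{-c'm}.
\]
Interpolating between $L^1$ and $L^{2+\delta/4}$ gives
$\|\widetilde A^-\|_2\le\Lambda q^{-c''m}$, where $c''>0$ depends only on
$\epsilon$.

Taking orthogonal complements reverses the flags, so the same bounds hold for
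$\widetilde B$. It follows that
\[
\E[\widetilde A\widetilde B]\ge-\|\widetilde A^-\|_2\|\widetilde B\|_2
-\|\widetilde A\|_2\|\widetilde B^-\|_2\ge-2\Lambda^2q^{-c''m}.
\]
If $\eta'\le c''/4$ and $N$ is large, this is at least $-\frac12(4p)^{-m}$. The
theorem follows from \eqref{eq:Z}.
\end{proof}

\section{The rectangle inequality}\label{sec:rect}

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
Apply Theorem~\ref{thm:dec}. The discarded part contributes at least
$-2\kappa^mq^{-\eta m}$ to the average of $W$. Fix one of the rectangles
$X'\times Y'$, and take expectations over it. The values $w_i$ with $i\in I$ are
constant there.

Since $|I|+\beta m\le m/2$, the terms $\E w_T$ of $\E W$ with
$|T\setminus I|\le\beta m$ add up to $Z\prod_{i\in I}(1+w_i)$. The product lies
in $[0,\kappa^m]$. By Theorem~\ref{thm:pos}, these terms contribute at least
$-2^{-m}$.

For the other terms, let $\chi(y)=\exp(2\pi\sqrt{-1}\,y/p)$, so that
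\begin{equation}\label{eq:expand}
w_i=\nu+\frac\kappa p\sum_{t_i\in\F_p\setminus\{0\}}\chi(t_iz_i).
\end{equation}
We claim that if $t\in\F_p^m$ has support $T\subseteq M\setminus I$ with
$\beta m/2\le|T|\le m/2$, then
\begin{equation}\label{eq:bias}
\Big|\E\,\chi\Big(\sum_it_i\langle u_i,v_i\rangle\Big)\Big|^2
\le q^{-\epsilon\beta m/8}.
\end{equation}

\step{Case 1:} $|T|+|I|\le K$.
The matrix of the character in \eqref{eq:bias}, indexed by all values of $u_T$
and $v_T$, has orthogonal rows and norm $q^{|T|/2}$. By the Cauchy--Schwarz
inequality and (a), the left-hand side of \eqref{eq:bias} is at most
\[
q^{|T|}\pi_{X'}(T)\pi_{Y'}(T)\le q^{\eta'm-\epsilon\beta m/4}
\le q^{-\epsilon\beta m/8}.
\]

\step{Case 2:} $|T|+|I|>K$.
Applying (a) to a subset of $T$ of size $\lfloor K\rfloor-|I|$ gives
$|X'||Y'|\ge q^{K-|I|-1-\eta'm}$. Let $C_I$ and $C^\perp_I$ consist of the words
of $C$ and $C^\perp$ that vanish on $I$. The sets $X'$ and $Y'$ lie in cosets of
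these spaces. Let $D$ be the set of $u\in C_I$ with
$\sum_it_i\langle u_i,v_i\rangle=0$ for all $v\in C_I^\perp$. On the two cosets,
the matrix of the character has squared norm $|C^\perp_I||D|$. So the left-hand
side of \eqref{eq:bias} is at most $|C_I^\perp||D|/(|X'||Y'|)$.

If $u\in D$, then by duality there is $u'\in C$ with $u'_i=t_iu_i$ for all
$i\notin I$. On each tuple $e$ this is the system \eqref{eq:slopes}, with
$\lambda_j=\infty$ if $e_j\in I$ and $\lambda_j=t_{e_j}$ otherwise. The slots
with a common value of $\lambda$ are all owned by one of the three sets $I$,
$T$, and $M\setminus(I\cup T)$. Each of these sets has size at most $m/2$. By
Lemma~\ref{lem:local} and \eqref{eq:dev},
\[
|D|\le q_0^{3\sqrt k\,|\cE|}=q^{3m/(2\sqrt k)}.
\]
Together with \eqref{eq:short}, this bounds the left-hand side of
\eqref{eq:bias} by
\[
q^{-\zeta m+2m/\sqrt k+\eta'm+1}\le q^{-\zeta m/2}\le q^{-\epsilon\beta m/8}.
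\]
This proves the claim.

\smallskip
Now let $|T|\le m/2$ and $|T\setminus I|>\beta m$. Expand $w_{T\setminus I}$ by
\eqref{eq:expand} into at most $p^m$ terms. Each term either contains at least
$\beta m/2$ factors $\nu\le1/q$, or is covered by \eqref{eq:bias}. So its
expectation has absolute value at most $2^mq^{-\epsilon\beta m/16}$. There are
at most $2^m$ sets $T$, and $|w_{T\cap I}|\le(2p)^m$. Altogether, the average of
$W$ over $X\times Y$ is at least
\[
-2^{-m}-(8p^2)^mq^{-\epsilon\beta m/16}-2(2p)^mq^{-\eta m}.
\]
For large $N_0$ and $m$ this is at least $-1/(4m)$.
\end{proof}

\section{Future directions}\label{sec:future}

The most natural remaining case is that of complementary pairs. For $n=2$,
Theorem~\ref{thm:upper} gives a formulation with $3^{m/2}$ inequalities up to a
polynomial factor. Our lower bound needs large groups, because it loses a
constant factor per group. Can the base $\sqrt3$ be improved? Similarly, is
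$2^{m/2}$ the right order for 0/1 knapsack polytopes with $m$ items? A second
question is whether semidefinite formulations of $PS$ can have a smaller
exponent. Our test is nonnegative on large rectangles, and we have no analogue
of Theorem~\ref{thm:rect} for positive semidefinite factors.

\end{document}
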